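# A scrambled Hadamard game matrix has asymptotically the largest boosting gap for $t=o(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Warmuth, Vishwanathan and Zhang (COLT 2013) conjectured that a Hadamard matrix without its first row has the largest boosting gap, at every step $t$, among the $(n-1)\times n$ sign matrices of value 0. Wu (2026) refuted this for the Sylvester matrix of order 16. We prove that the conjecture holds asymptotically if the Hadamard matrix is chosen well. For every $n=2^k$, a randomized construction gives one Hadamard matrix whose gap is within a factor $1-o(1)$ of the largest possible gap for all $t=o(n)$, and within an absolute constant factor for all $1\le t\le n$.

We also determine the largest gap. For $t=o(n)$ it is asymptotically given by the binomial rate function, and it equals $(1+o(1))\sqrt{2\ln(n/t)/t}$ if also $t/\ln n\to\infty$. For $t=n-s$ with $s\le n/2$ it has order $\sqrt s/n$. In the worst case, $(2+o(1))\,\varepsilon^{-2}\ln(m\varepsilon^2)$ hypotheses are necessary and sufficient to come within $\varepsilon$ of the best minimum margin on $m$ examples, when $\varepsilon\to0$ and $m\varepsilon^2\to\infty$. The choice of the Hadamard matrix matters: at $t\approx\sqrt n$ the Sylvester matrix misses the largest gap by a factor of order $\sqrt{\log n}$.

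## 1 Introduction

A boosting problem is described by a game matrix with one row for each example and one column for each hypothesis. The value of the game is the best minimum margin of a convex combination of the columns. The *gap* at step $t$ is the amount of value that is lost when only $t$ columns may be used. No boosting algorithm can be closer to the optimum than this after $t$ iterations.

The open problem of Nie et al. [1] asks whether Hadamard matrices give the hardest games. Let $\hat H$ be a Hadamard matrix of order $n=2^k$ with its all-ones row deleted. Orthogonality gives a gap of at least $\sqrt{1/(2t)}$ for $t\le n/2$ [1]. Conjecture 1 of [1] proposes the larger order $\sqrt{(\log n)/t}$ for $\log n\le t\le cn$. Conjecture 2 proposes that no sign matrix of the same size and of value 0 has a larger gap than $\hat H$.

Wu [2] showed that the Sylvester matrix violates Conjecture 2 at $(n,t)=(16,6)$. The matrix that beats it comes from another Hadamard matrix. This raises two questions. How large is the largest gap? How close to it can a well chosen Hadamard matrix come?

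**Prior work.** Independent sampling of columns bounds every gap by $\sqrt{2\ln(2n)/t}$ [3, 4]. Klein and Young [5] matched this order with random matrices, for $t$ from about $\log n$ up to $n^{\alpha}$ with $\alpha<1/2$. Grønlund, Larsen and Mathiasen [6] proved the upper bound $O(\sqrt{\log(2+n/t)/t})$, which refutes Conjecture 1 for $t=n^{1-o(1)}$. They matched it up to a constant factor for $\ln n\le t\le n/C$, with matrices that are not required to be Hadamard. Reis and Rothvoss [7] obtained upper bounds of the same kind for the approximate Carathéodory problem.

The upper bounds in [6, 7] come from discrepancy theory [8, 9]; see [10] for recent explicit constants in Spencer's theorem. They lose a constant factor, so they cannot identify an asymptotically extremal matrix. They also stay at order $n^{-1/2}$ when $t$ approaches $n$.

**Result.** Theorem 1 answers both questions, asymptotically for $t=o(n)$ and up to a constant factor for every $t$. The matrix is obtained by inserting random signs and permutations into Sylvester's doubling construction. One draw works for all $t$ at once. The same matrix satisfies the bound of Conjecture 1 for $\ln n\le t\le n^{1-\alpha}$, for each fixed $\alpha>0$. The Sylvester matrix does not (Proposition 3).

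There are three difficulties. The rows of a Hadamard matrix are exactly orthogonal, so lower bounds that use independent rows do not apply. The upper bound must replace $\ln n$ by $\ln(n/t)$ with no loss in the leading constant, and for this we prove a rounding lemma that keeps the Chernoff exponent (Lemma 8). Finally, for $t$ close to $n$ we must delete a few columns at very small cost, which we do with a topological argument (Lemma 11).

## 2 Definitions and the conjecture

We use the notation of [1, 2]. The probability simplex in $\mathbb R^N$ is $S^N$. A matrix $G$ with $N$ columns has value $\mathrm{val}(G)=\max_{w\in S^N}\min_r[Gw]_r$. Its gap at step $t$ is $\mathrm{val}(G)$ minus the largest value of a sub-matrix with at most $t$ columns. We call a vector *$t$-sparse* if it has at most $t$ nonzero entries.

Write $\mathrm{val}_D(U)$ for the value of the stacked matrix $[U;-U]$. If $U$ has $n$ columns, then $\mathrm{val}_D(U)=0$ means that $Uw^*=0$ for some $w^*\in S^n$. In that case the gap of $[U;-U]$ is
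$$\mathrm{gap}_t(U)=\min\{\|Uw\|_\infty : w\in S^n \text{ is $t$-sparse}\}.$$
Let $\Gamma(n,t)$ be the maximum of $\mathrm{gap}_t(U)$ over all $U\in\{\pm1\}^{(n-1)\times n}$ with $\mathrm{val}_D(U)=0$.

We call a Hadamard matrix $H$ *normalized* if its first row is all $+1$. Deleting that row gives $\hat H$, and $\mathrm{val}_D(\hat H)=0$.

**Conjecture 2 of [1], restated.** *For $1\le t\le n$, $\mathrm{gap}_t(\hat H)=\Gamma(n,t)$.*

If $H$ is normalized of order $n\ge2$ and $w\in S^n$, then $\|\hat Hw\|_2^2=n\|w\|_2^2-1$. Hence
$$\|\hat Hw\|_\infty^2\ \ge\ \|w\|_2^2-1/n. \tag{1}$$

**The rate function.** For $0\le g\le1$ put
$$I(g)=\tfrac{1+g}2\ln(1+g)+\tfrac{1-g}2\ln(1-g)=\sum_{j\ge1}\frac{g^{2j}}{2j(2j-1)}.$$
The series shows that $g^2/2\le I(g)\le g^2\ln2$, and that $I(ag)\le a^2I(g)$ for $0\le a\le 1$. For $1\le t\le n$ define
$$L=\ln(n/t),\qquad \gamma=\gamma(n,t)=\max\{g\in[0,1]: tI(g)\le L\}.$$
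Then
$$\min\{1,\sqrt{L/t}\}\ \le\ \gamma\ \le\ \sqrt{2L/t}, \tag{2}$$
and $\gamma=(1+o(1))\sqrt{2L/t}$ when $L/t\to0$. Throughout, $L_0$ is a sufficiently large absolute constant.

## 3 The matrix

Let $F$ be a Sylvester matrix with rows $F_0,F_1,\dots$, where $F_0$ is all $+1$. If $A_0,A_1,\dots$ are Hadamard matrices of a common order, then the matrix with block rows $F_y\otimes A_y$ is Hadamard. This is a standard generalization of the Kronecker product (see [11]). We use it twice.

**The blocks.** Let $B_0$ be a uniform random sign. For $d\ge1$ let
$$B_d=\begin{bmatrix}B'&B'\\B''&-B''\end{bmatrix}\Sigma ,$$
where $B'$ and $B''$ are copies of $B_{d-1}$, the matrix $\Sigma$ is diagonal with independent uniform signs, and all three are independent. Let $R_d=B_d\Pi$, where $\Pi$ is an independent uniform permutation matrix. Then $R_d$ is a Hadamard matrix of order $2^d$.

**The stages.** Let $n=2^k$. Put $a_j=\lceil12\log_2(j+1)\rceil$ and $d_j=k-a_1-\dots-a_j$, with $d_0=k$. We define normalized Hadamard matrices $H^{(j)}$ of order $2^{d_j}$ by downward recursion. For the last $j$ with $d_j\ge0$, let $H^{(j)}$ be the Sylvester matrix. Given $H^{(j)}$ with $j\ge1$, take $F$ of order $2^{a_j}$ and let $H^{(j-1)}$ have the block rows
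$$F_0\otimes H^{(j)}\qquad\text{and}\qquad F_y\otimes R^{(j,y)}\quad(1\le y<2^{a_j}).$$
Each $R^{(j,y)}$ is a copy of $R_{d_j}$, and all these copies are independent. Put $H=H^{(0)}$.

**Theorem 1.** *There are absolute constants $L_0$ and $C$ such that, for every $n=2^k\ge2$, some normalized Hadamard matrix $H$ of order $n$ has both of the following properties.*

*(a) For every $t\ge 1$ with $L=\ln(n/t)\ge L_0$,*
$$\Big(1-\frac{17\ln L}{\sqrt L}\Big)\gamma(n,t)\ \le\ \mathrm{gap}_t(\hat H)\ \le\ \Gamma(n,t)\ \le\ \Big(1+\frac4{\sqrt L}\Big)\gamma(n,t).$$

*(b) For every $1\le t\le n$,*
$$\gamma(n,t)/C\ \le\ \mathrm{gap}_t(\hat H)\ \le\ \Gamma(n,t)\ \le\ C\gamma(n,t).$$

*The random matrix above has both properties with probability at least $1-2/n$.*

By (b) and (2), $\mathrm{gap}_t(\hat H)\ge C^{-1}\sqrt{\alpha(\ln n)/t}$ for $\ln n\le t\le n^{1-\alpha}$. This is the bound of Conjecture 1 on that range. The upper bound extends to games of any value with any number of columns, which gives the following.

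**Corollary 2.** *Let $T(m,\varepsilon)$ be the least $t$ such that every game matrix with at most $m$ rows and entries in $[-1,1]$ has gap at most $\varepsilon$ at step $t$. If $\varepsilon\to0$ and $m\varepsilon^2\to\infty$, then*
$$T(m,\varepsilon)=(2+o(1))\,\varepsilon^{-2}\ln(m\varepsilon^2).$$
*The lower bound is attained by games $[\hat H;-\hat H]$.*

The scrambling cannot be dropped. The next bound is a known construction of small-bias sample spaces [12], read as a statement about gaps.

**Proposition 3.** *If $H$ is the Sylvester matrix of order $n=2^k$ and $4\le t\le n$, then $\mathrm{gap}_t(\hat H)\le 8\ln n/(\sqrt t\,\ln t)$.*

*Proof.* Put $b=\lfloor\frac12\log_2t\rfloor$, $q=2^b$ and $h=\lceil k/b\rceil$. Choose an injective $\mathbb F_2$-linear map $r\mapsto f_r$ from $\mathbb F_2^k$ to the polynomials over $\mathbb F_q$ of degree less than $h$. For $(x,y)\in\mathbb F_q^2$, the map $r\mapsto\mathrm{Tr}(yf_r(x))$ is linear. So it equals $\langle r,c\rangle$ for one column index $c$.

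Let $w$ be the distribution of $c$ for uniform $(x,y)$. It is $t$-sparse because $q^2\le t$. For $r\ne0$ we have $[Hw]_r=\Pr_x[f_r(x)=0]\le(h-1)/q$. Finally $h-1\le k/b$, $b\ge\frac14\log_2t$ and $q\ge\frac12\sqrt t$. □

With (1), this shows that the Sylvester gap has order $1/\sqrt t$ for $n^\alpha\le t\le n^{1-\alpha}$ and fixed $\alpha>0$. On that range $\Gamma(n,t)$ is larger by a factor of order $\sqrt{\log n}$.

We prove Theorem 1 in three steps: the lower bounds (Section 4), the upper bound in (a) (Section 5), and the upper bound in (b) (Section 6).

## 4 The lower bound for $\hat H$

Fix $t$ with $L\ge L_0$ and put
$$\delta=\frac{\ln L}{\sqrt L},\qquad \theta=(1-15\delta)\gamma .$$
Note that $e^{\delta L}=L^{\sqrt L}$ grows faster than any power of $L$, and that $\gamma^2\ge1/t$ by (2).

We first show that one block has a good chance of detecting a given sparse, spread-out vector. Next we show that a sparse $w$ is either detected by (1) or sends such a vector into many independent blocks. A union bound then covers all $w$.

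**One block.** We use Talagrand's inequality [13] in the following form. If $\sigma$ is uniform on $\{\pm1\}^N$ and $\mathcal A\subseteq\{\pm1\}^N$ is nonempty, then
$$\Pr[\sigma\in\mathcal A]\cdot\mathbb E\exp\big(\mathrm{dist}(\sigma,\mathrm{conv}\,\mathcal A)^2/16\big)\le1,$$
where the distance is Euclidean. Its use with randomly signed Hadamard matrices is familiar from dimension reduction [14].

**Lemma 4.** *Let $X=c+M\sigma$, where $c$ is a fixed vector and $M$ is a fixed matrix of operator norm at most $\Lambda>0$. Then*
$$\Pr[\|X\|_\infty\le\theta]\le\exp\Big(-\frac1{16\Lambda^2}\sum_r\mathbb E\,(|X_r|-\theta)_+^2\Big).$$

*Proof.* Let $\mathcal A$ be the event on the left, which we may assume is nonempty. Every $\sigma'\in\mathrm{conv}\,\mathcal A$ has $\|c+M\sigma'\|_\infty\le\theta$. So
$$\sum_r(|X_r|-\theta)_+^2\le\|M(\sigma-\sigma')\|_2^2\le\Lambda^2\|\sigma-\sigma'\|_2^2 .$$
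Minimize over $\sigma'$ and apply the inequalities of Talagrand and Jensen. □

**Lemma 5.** *Let $b_1,\dots,b_t\ge0$ have sum at least $1-5\delta$, and let $Y=\sum_j\sigma_jb_j$ with independent uniform signs. For every real $c$,*
$$\mathbb E\,(|c+Y|-\theta)_+^2\ \ge\ e^{-L+14\delta L}/t .$$

*Proof.* By symmetry we may take $c\ge0$, so that $|c+Y|\ge Y$. Let $\mathcal E$ be the event $\sum_j\sigma_j\ge(1-9\delta)\gamma t$. It is invariant under permutations of the signs. Therefore $\mathbb E[\sigma_j\mid\mathcal E]\ge(1-9\delta)\gamma$ for each $j$, and $\mathbb E[Y\mid\mathcal E]\ge(1-14\delta)\gamma$. Jensen's inequality gives
$$\mathbb E\,(|c+Y|-\theta)_+^2\ge\Pr[\mathcal E]\,\delta^2\gamma^2\ge\Pr[\mathcal E]\,\delta^2/t .$$
It remains to show that $\delta^2\Pr[\mathcal E]\ge e^{-L+14\delta L}$. If $t\le L/2$, this follows from $\Pr[\mathcal E]\ge2^{-t}\ge e^{-L/2}$.

Let $t>L/2$. Put $g=(1-8\delta)\gamma$, so that $tI(g)\le(1-8\delta)^2L\le L-15\delta L$. Let $\mathcal E'$ be the event $|\sum_j\sigma_j-gt|\le2\sqrt{t(1-g^2)}$. By (2) we have $\gamma\sqrt t\ge\sqrt{L/2}$. Thus $2\sqrt t\le\delta\gamma t$ and $\mathcal E'\subseteq\mathcal E$.

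Under the product measure in which each sign has mean $g$, Chebyshev's inequality gives $\mathcal E'$ probability at least $3/4$. On $\mathcal E'$, the logarithm of the density of this measure with respect to the uniform measure is
$$tI(g)+\Big(\sum_j\sigma_j-gt\Big)\operatorname{artanh}g\ \le\ tI(g)+2g\sqrt t ,$$
because $\sqrt{1-g^2}\operatorname{artanh}g\le g$. Also $g\sqrt t\le\sqrt{2L}$. Hence
$$\Pr[\mathcal E]\ge\tfrac34\exp\big(-L+15\delta L-2\sqrt{2L}\big).$$
This suffices, since $\delta L=\sqrt L\ln L$ and $L\ge L_0$. □

**Lemma 6.** *Let $2^d\ge te^{L-13\delta L}$. Let $z\in\mathbb R^{2^d}$ be a fixed $t$-sparse vector with $\|z\|_1\ge1-4\delta$ and $\|z\|_2^2\le3L/t$. Then*
$$\Pr[\|R_dz\|_\infty\le\theta]\le e^{-t/L^3}.$$

*Proof.* Let $m$ be the power of two with $tL^4\le m<2tL^4$, and put
$$K=2^d/m\ \ge\ e^{L-13\delta L}/(2L^4).$$
Split the coordinates into the $m$ residue classes modulo $m$. Each class has $K$ elements.

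*The permutation.* Reveal the positions of the nonzero entries of $z$ in $\Pi z$ one at a time. Each lands in an already occupied class with conditional probability at most $t/m\le L^{-4}$. Put $s=\lfloor t/L^3\rfloor+1$. The probability that this happens at least $s$ times is at most
$$\binom tsL^{-4s}\le(e/L)^s\le\tfrac12e^{-t/L^3}.$$

Fix a permutation for which it happens fewer than $s$ times. Call a nonzero entry *good* if it is the only nonzero entry in its class and has absolute value at most $L^2/t$. At most $2t/L^3$ nonzero entries share a class. By Cauchy–Schwarz their total absolute value is at most $\sqrt6/L$. The entries of absolute value above $L^2/t$ contribute at most $\|z\|_2^2\,t/L^2\le3/L$. So the good entries have total absolute value at least $1-5\delta$.

*The signs.* Unfold the definition of $B_d$ for $\log_2K$ levels. This writes $B_d\Pi z$ as a concatenation of $K$ vectors $A_y\Sigma_yz_y$, with the following properties.

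- $A_y$ is a Hadamard matrix of order $m$, determined by the lower levels.
- $z_y(u)$ is a signed sum of the entries of $\Pi z$ in class $u$, with signs determined by the upper levels.
- The diagonal entries of all the $\Sigma_y$ are independent uniform signs, independent of the other levels.

Condition on everything except the entries $\Sigma_y(u,u)$ for which class $u$ contains a good entry. Call the vector of these remaining signs $\sigma$. Then $R_dz=c+M\sigma$, where $M$ is block diagonal. Each block has orthogonal columns of length at most $\sqrt m\,L^2/t$. So Lemma 4 applies with $\Lambda^2=mL^4/t^2$.

Each of the $Km$ coordinates of $M\sigma$ is a sum of the good entries with independent uniform signs. Lemma 5 applies to it, after padding with zeros. The exponent in Lemma 4 therefore has absolute value at least
$$\frac{Km\,e^{-L+14\delta L}/t}{16mL^4/t^2}\ \ge\ \frac{t\,e^{\delta L}}{32L^8}\ \ge\ 2t .$$
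The total probability is at most $\frac12e^{-t/L^3}+e^{-2t}\le e^{-t/L^3}$. □

**Many blocks.** The weights of $w$ can cancel before they reach a block. An entropy argument finds a stage at which they cancel very little.

**Lemma 7.** *For every fixed $t$-sparse $w\in S^n$, $\Pr[\|\hat Hw\|_\infty\le\theta]\le e^{-tL^3}$.*

*Proof.* Put $w^0=w$. Index the coordinates of $w^{j-1}$ by pairs $(v,u)$ with $0\le v<2^{a_j}$ and $0\le u<2^{d_j}$, and define
$$w^j(u)=\sum_vw^{j-1}(v,u),\qquad z^{j,y}(u)=\sum_vF_{yv}\,w^{j-1}(v,u).$$
These vectors are $t$-sparse and do not depend on the random choices. Each $w^j$ is a probability vector, $\|w^j\|_2$ is nondecreasing in $j$, and $|z^{j,y}(u)|\le w^j(u)$. By construction, $\hat H^{(j)}w^j$ and the vectors $R^{(j,y)}z^{j,y}$ with $y\ne0$ are sub-vectors of $\hat Hw$.

Let $J=\lceil\sqrt L\rceil$. We have $(a_1+\dots+a_{2J})\ln2\le2Ja_{2J}\ln 2\le13\delta L$. So stage $2J$ exists, and $2^{d_j}\ge te^{L-13\delta L}$ for $j\le2J$.

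If $\|w^{2J}\|_2^2>3L/t$, then (1) applied to $H^{(2J)}$ gives $\|\hat Hw\|_\infty^2\ge(3L-1)/t\ge\gamma^2$ for every outcome. So assume $\|w^{2J}\|_2^2\le3L/t$.

Let $h_j$ be the Shannon entropy of $w^j$, with natural logarithms. It is nonincreasing in $j$. Also $h_0\le\ln t$ and $h_{2J}\ge-\ln\|w^{2J}\|_2^2\ge\ln t-\ln(3L)$. Hence some $j$ with $J<j\le2J$ has
$$h_{j-1}-h_j\le\ln(3L)/J\le2\delta .$$
For $u$ in the support of $w^j$, let $\pi_u=\max_vw^{j-1}(v,u)/w^j(u)$. The conditional distribution of $v$ given $u$ has entropy at least $-\ln\pi_u\ge1-\pi_u$. The chain rule gives $\sum_uw^j(u)(1-\pi_u)\le2\delta$. Since $|z^{j,y}(u)|\ge(2\pi_u-1)w^j(u)$, we get $\|z^{j,y}\|_1\ge1-4\delta$ for every $y$.

Thus Lemma 6 applies to every $z^{j,y}$ with $y\ne0$. The stage $j$ depends only on $w$ and $t$. It has $2^{a_j}-1\ge L^6$ independent blocks. So the probability is at most $(e^{-t/L^3})^{L^6}$. □

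**All vectors.** As in [6], we discretize with Spencer's theorem. Combined with [15], that theorem [8] says the following. If $A\in[-1,1]^{n\times t}$, $t\le n$ and $x\in\mathbb R^t$, then each coordinate of $x$ can be rounded up or down to give an integer vector $x'$ with $\|A(x-x')\|_\infty=O(\sqrt{t\ln(2n/t)})$.

Let $\mathcal N$ be the set of nonzero $t$-sparse vectors in $\mathbb Z_{\ge0}^n$ with sum at most $tL+t$. Then
$$|\mathcal N|\le\binom nt\binom{\lfloor tL\rfloor+2t}{t}\le\big(e^{L+2}(L+2)\big)^t\le e^{2tL}.$$
By Lemma 7, except with probability $e^{2tL-tL^3}\le(t/n)^t$, we have
$$\|\hat Hx'\|_\infty>\theta\|x'\|_1\quad\text{for all }x'\in\mathcal N. \tag{3}$$

Assume (3), and let $w\in S^n$ be $t$-sparse. Round $tLw$ on its support, with respect to the corresponding columns of $H$. This gives a nonnegative integer vector $x'$ with
$$\|H(w-x'/(tL))\|_\infty=O(1/\sqrt{tL})\le\delta\gamma .$$
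The first row of $H$ shows that $\|x'\|_1\ge(1-\delta)tL$. In particular $x'\in\mathcal N$. Hence
$$\|\hat Hw\|_\infty\ge(1-\delta)\theta-\delta\gamma\ge(1-17\delta)\gamma .$$
For $t\le ne^{-L_0}$, each term of the sequence $(t/n)^t$ is at most half the preceding term. So (3) holds for all these $t$ with probability at least $1-2/n$. This proves the lower bound in (a), and the lower bound in (b) when $L\ge L_0$.

For $L<L_0$ no randomness is needed. By (1),
$$\mathrm{gap}_t(\hat H)^2\ge\frac1t-\frac1n=\frac{1-e^{-L}}t\ge\frac{L}{(1+L_0)t}\ge\frac{\gamma^2}{2(1+L_0)}.$$
If $n<e^{L_0}$, this covers every $t$, for every outcome of the construction.

## 5 The upper bound for small $t/n$

A union bound succeeds when the Chernoff estimates of the bad events sum to less than 1. The next lemma allows a large sum, at the price of some fractional coordinates. It plays the role of the partial coloring lemma of Lovett and Meka [9], but the exponent $p$ can be arbitrarily close to 1. The products are pessimistic estimators in the sense of Raghavan [16]. The eigenvalue count is related to the arguments in [17] and to sub-isotropic rounding [18].

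**Lemma 8.** *For $1\le r\le m$ let $P_r(x)=\prod_{j=1}^N\ell_{rj}(x_j)$, where each $\ell_{rj}$ is affine and positive on $[0,1]$. Let $x^0\in[0,1]^N$ satisfy $P_r(x^0)\le1$ for all $r$. Let $0<p<1$ and $Q=\sum_rP_r(x^0)^p$. Then some $x\in[0,1]^N$ satisfies $\sum_jx_j=\sum_jx^0_j$ and $P_r(x)\le1$ for all $r$, and has at most $(Q+1)/(1-p)$ coordinates in $(0,1)$.*

*Proof.* Choose $\epsilon>0$ with $Q+\epsilon N<\lfloor Q\rfloor+1$. Let $x$ minimize
$$\Phi(x)=\sum_rP_r(x)^p-\epsilon\|x\|_2^2$$
over the compact set of points of $[0,1]^N$ that have the same sum as $x^0$ and satisfy all the constraints $P_r\le1$. Let $T=\{r:P_r(x)=1\}$. From $\Phi(x)\le\Phi(x^0)$ we get $|T|\le Q+\epsilon N$, so $|T|\le Q$.

Let $f$ be the number of fractional coordinates of $x$, and suppose that $(1-p)f>Q+1$. We vary only these coordinates. Let $b_r\in\mathbb R^f$ be the gradient of $\ln P_r$ at $x$. Because the factors are affine, the Hessian of $\ln P_r$ is diagonal with entries $-b_{rj}^2$. So the Hessian of $\Phi$ at $x$ is $p^2B-p\Delta$, where
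$$B=\sum_rP_r(x)^p\,b_rb_r^\top,\qquad\Delta=\mathrm{diag}(B)+(2\epsilon/p)\,\mathrm{Id}.$$
The matrix $\Delta^{-1/2}B\Delta^{-1/2}$ is positive semidefinite with trace at most $f$. At most $pf$ of its eigenvalues are $1/p$ or larger. Hence the Hessian of $\Phi$ is negative definite on a subspace of dimension at least $(1-p)f>|T|+1$.

That subspace contains a vector $v\ne0$ with $\sum_jv_j=0$ and $b_r^\top v=0$ for all $r\in T$. Each $\ln P_r$ is concave, so $P_r(x\pm sv)\le P_r(x)=1$ for $r\in T$ and small $s>0$. The other inequalities involving these coordinates have slack. So both points $x\pm sv$ are feasible for small $s$. But $\Phi(x+sv)+\Phi(x-sv)<2\Phi(x)$, which contradicts minimality. □

**Lemma 9.** *Let $G\in[-1,1]^{m\times N}$, $w^*\in S^N$, $\tau>0$, $g>0$ and $0<p<1$. There is $w\in S^N$ with $[Gw]_r\ge[Gw^*]_r-g$ for all $r$, whose support has size at most*
$$\tau+\frac{1+me^{-p\tau E}}{1-p},\qquad\text{where } E=g^2/2 .$$
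*If $Gw^*=0$ and $g<1$, this also holds with $E=I(g)$.*

*Proof.* After splitting columns into identical copies, we may assume that $x^0=\tau w^*$ lies in $[0,1]^N$. Merging the copies at the end does not increase the support. Put $c_{rj}=[Gw^*]_r-G_{rj}$ and $M_r=\sum_jw_j^*e^{\lambda c_{rj}}$.

In general $M_r\le e^{\lambda^2/2}$ by Hoeffding's lemma, and we take $\lambda=g$. In the second case $M_r\le\cosh\lambda$ by convexity, and we take $\lambda=\operatorname{artanh}g$. In both cases $M_re^{-\lambda g}\le e^{-E}$. Define
$$P_r(x)=(M_re^{-\lambda g})^\tau\prod_j\big(1-x_j+x_je^{\lambda c_{rj}}/M_r\big).$$
The inequality $1+u\le e^u$ shows that the product over $j$ is at most 1 at $x^0$. So $P_r(x^0)\le e^{-\tau E}$.

Let $x$ be given by Lemma 8. We have $\sum_jx_j=\tau$, and $1-x_j+x_ju\ge u^{x_j}$ for $u>0$. Therefore
$$1\ge P_r(x)\ge\exp\Big(\lambda\sum_jc_{rj}x_j-\lambda g\tau\Big).$$
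So $w=x/\tau$ satisfies the required inequalities. At most $\tau$ coordinates of $x$ equal 1, and Lemma 8 bounds the number of its other nonzero coordinates. □

**Proposition 10.** *Let $n,t$ be positive integers with $L\ge L_0$, and let $G$ have at most $2n$ rows and entries in $[-1,1]$. The gap of $G$ at step $t$ is at most $(1+4/\sqrt L)\sqrt{2L/t}$. If $G=[U;-U]$ with $\mathrm{val}_D(U)=0$, it is at most $(1+4/\sqrt L)\gamma$.*

*Proof.* Put $\eta=1/\sqrt L$ and let $g$ be the claimed bound. The first claim is trivial if $t<L/2$, since a gap is at most 2. The second is trivial if $g\ge1$. If $g<1$ in the second claim, then $\gamma<1$, so $tI(\gamma)=L$ and $t\ge L$. In both cases we may therefore assume $t\ge L/2$ and $tE\ge(1+4\eta)^2L$, with $E$ as in Lemma 9.

Apply that lemma to an optimal $w^*$, with $p=1-\eta$ and $\tau=(1-4\eta)t$. Then $p\tau E\ge(1+\eta)L$. The support has size at most
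$$(1-4\eta)t+\sqrt L\,\big(1+2te^{-\sqrt L}\big)\le(1-4\eta)t+2\eta t+\eta t\le t.\qquad\square$$

This completes the proof of Theorem 1(a).

*Proof of Corollary 2.* Fix $c>0$ and let $t=\lceil c\,\varepsilon^{-2}\ln(m\varepsilon^2)\rceil$. For $m/4\le n\le m$ we have $L=(1+o(1))\ln(m\varepsilon^2)\to\infty$ and $L/t\to0$. So $\gamma$ and $\sqrt{2L/t}$ both equal $(1+o(1))\,\varepsilon\sqrt{2/c}$.

If $c>2$, Proposition 10 with $n=m$ eventually bounds every gap by $\varepsilon$. If $c<2$, take the power of two $n$ with $m/4<n\le m/2$. The game $[\hat H;-\hat H]$ has at most $m$ rows, and by Theorem 1(a) its gap eventually exceeds $\varepsilon$. Gaps are nonincreasing in $t$, so the claim follows. □

## 6 The upper bound for $t$ close to $n$

We now show that $s$ columns can be deleted at cost $O(\sqrt s/n)$. The proof uses the fact that $[\mathbf 1^\top;U]$ is square, and two classical theorems.

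- *Figiel, Lindenstrauss and Milman* [19]. There is an absolute $\kappa>0$ with the following property. Every $d$-dimensional subspace of $\ell_1^n$ has a subspace of dimension at least $\kappa d$ that carries a Euclidean norm $|\cdot|$ with $\|z\|_1\le|z|\le2\|z\|_1$.
- *Borsuk–Ulam.* Every odd continuous map from the unit sphere of an $r$-dimensional normed space to $\mathbb R^{r-1}$ has a zero.

The last step of the next proof is a form of Ky Fan's covering argument [20].

**Lemma 11.** *Let $A\in[-1,1]^{n\times n}$ and $\beta\in S^n$. Let $r\ge2$ be an integer with $d=\lceil2r/\kappa\rceil\le n/2$, and put $\rho=8d/(n\sqrt r)$. There is $x\in\mathbb R^n$ with $\|Ax\|_\infty\le\rho$ and $|x_j|\le\beta_j$ for all $j$, such that $|x_j|=\beta_j$ for at least $r$ indices.*

*Proof.* By compactness, the set of pairs $(A,\beta)$ for which the conclusion holds is closed. So we may assume that $A$ is invertible and that all $\beta_j>0$.

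*A subspace.* Choose a set $T$ of $d$ indices with $\beta_j\le2/n$. For $u$ supported on $T$, put $\|u\|=\|A^{-\top}u\|_1$. The entries of $A$ lie in $[-1,1]$, so $\|u\|_\infty\le\|u\|$. By [19], some subspace $V\subseteq\mathbb R^T$ of dimension at least $2r$ carries a Euclidean norm with $\|u\|\le|u|\le2\|u\|$.

Each of the $d$ coordinate functionals has norm at most 1 on $(V,|\cdot|)$. So the quadratic form $\|u\|_2^2$ has trace at most $d$ on this space, and fewer than $r$ of its eigenvalues exceed $d/r$. Hence there is an $r$-dimensional subspace $W\subseteq V$ on which
$$\|u\|_1\le\sqrt d\,\|u\|_2\le\frac d{\sqrt r}|u|\le\frac{2d}{\sqrt r}\|u\|. \tag{4}$$

*An odd map.* For $u\in W$ with $\|u\|=1$, put
$$z=A^{-\top}u,\qquad y_i=\frac{z_i}{|z_i|+1/(2n)},\qquad \xi(u)=\rho A^{-1}y .$$
The map $\xi$ is odd and continuous, and $\|A\xi(u)\|_\infty\le\rho$. Since $y_iz_i\ge|z_i|-1/(2n)$, we have $u^\top\xi(u)=\rho\,z^\top y\ge\rho/2$. By (4), some $j\in T$ has
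$$|\xi_j(u)|\ge\frac{\rho\sqrt r}{4d}=\frac2n\ge\beta_j .$$
Divide $\xi(u)$ by $\max_{1\le j\le n}|\xi_j(u)|/\beta_j$, which is at least 1. This gives an odd continuous map $x(u)$ with $\|Ax(u)\|_\infty\le\rho$ and $\max_j|x_j(u)|/\beta_j=1$.

*Many tight coordinates.* Suppose that no $x(u)$ has $r$ indices with $|x_j(u)|=\beta_j$. The $r$-th largest ratio $|x_j(u)|/\beta_j$ is continuous in $u$. By compactness it is at most $1-\epsilon$ for all $u$, for some $0<\epsilon<1$. Define
$$\psi_j(u)=\operatorname{sign}(x_j(u))\,\big(|x_j(u)|/\beta_j-1+\epsilon\big)_+ .$$
The map $\psi$ is odd and continuous, and each $\psi(u)$ is nonzero and $(r-1)$-sparse. Let $Z$ be an $(r-1)\times n$ Vandermonde matrix with distinct nodes. Any $r-1$ of its columns are independent, so $Z\psi(u)$ never vanishes. This contradicts the Borsuk–Ulam theorem. □

**Proposition 12.** *There is an absolute constant $C_1$ such that $\Gamma(n,n-s)\le C_1\sqrt s/n$ for $1\le s\le n/C_1$.*

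*Proof.* Let $U$ be as in the definition of $\Gamma$, and let $Uw^*=0$ with $w^*\in S^n$. Apply Lemma 11 with $A=[\mathbf 1^\top;U]$, $\beta=w^*$ and $r=2s$. We have $\rho=O(\sqrt s/n)$. If $C_1$ is large, then $d\le n/2$ and $\rho\le1/2$.

After replacing $x$ by $-x$ if needed, $x_j=-w_j^*$ for at least $s$ indices. The vector $w^*+x$ is nonnegative and $(n-s)$-sparse. Its sum is at least $1-\rho$, by the first row of $A$. Dividing by the sum gives $w\in S^n$ with $\|Uw\|_\infty\le2\rho$. □

**The upper bound in Theorem 1(b).** The case $L\ge L_0$ follows from (a), and $\Gamma(n,n)=0$. Otherwise put $s=n-t$. Since $L\ge s/n$, (2) gives $\gamma\ge\sqrt s/n$. So Proposition 12 covers $s\le n/C_1$.

In the remaining case, $t>ne^{-L_0}$ and $\gamma\ge1/\sqrt{C_1n}$. Let $t_0=\lfloor ne^{-L_0}\rfloor$. If $t_0\ge1$, then (a) gives $\Gamma(n,t)\le\Gamma(n,t_0)=O(1/\sqrt n)$. If $t_0=0$, then $n$ is bounded and $\Gamma(n,t)\le1$ suffices. Theorem 1 is proved. □

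## 7 Limits

- Theorem 1 gives asymptotic extremality. It does not assert the exact equality in Conjecture 2. The constant $L_0$ is large, so part (a) says nothing about small orders such as the one in [2].
- When $t/n$ stays bounded away from 0, the largest gap is determined only up to a constant factor.
- The matrix is random. We do not give a deterministic polynomial-time construction.
- The gap counts the hypotheses in the final combination. The lower bounds therefore apply to the iterations of every boosting algorithm. The upper bounds show that sparse combinations exist, and do not bound the number of weak-learner calls needed to find them.
- The proofs use no computation and have not been formally verified.
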